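# Making Selectivity Estimation Errors Cancel in Acyclic Join Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every relation size and join selectivity of a query in $n$ relations is estimated with q-error at most $q$, the estimates of intermediate results can be off by a factor $q^{\Theta(n)}$. We ask how much of this factor must reach the plan. We assume the product formula for result sizes, allow bushy plans without cross products, and measure a plan by its largest input, intermediate result or output. This determines the sum of these sizes up to a factor $2n$.

(1) If the logarithmic errors are independent with mean zero, the usual optimizer can lose a factor $q^{\Omega(n)}$. We give a deterministic $O(n\log n)$ algorithm that loses only $q^{O(\sqrt n)}$ on every acyclic query, which is optimal for chains. On stars, a randomized algorithm loses only $q^{O(1)}$. (2) If the errors are arbitrary, every deterministic optimizer can lose $q^{\Omega(n)}$. The best randomized optimizer for an acyclic query loses $q^{\Theta(\beta)}$, where $\beta$ is the Euclidean norm of the branch sizes at a centroid of the query graph. The upper bounds hold with probability $0.995$. (3) Adding one edge to a star forces a loss of $q^{\Omega(n)}$ in both error models.

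## 1. INTRODUCTION

Estimation errors multiply along joins [5]. Moerkotte, Neumann and Steidl [7] showed that a q-error of at most $q$ on *all intermediate results* limits the damage to a factor $q^4$ in their cost models. However, synopses usually bound the q-error of single predicates. With $n$ relations, the guarantee then becomes $q^{O(n)}$.

One might hope that overestimates and underestimates offset each other. Section 3.1 of [7] rejects this hope: dynamic programming inspects every subset of the relations, including subsets in which all errors point the same way. This is an argument about one way of choosing plans, and it leaves a question open.

**Q1** Can an optimizer choose its plan so that the errors do cancel?

If it can, we want to know what is needed.

**Q2a** Is it enough that the errors are independent and unbiased?

**Q2b** Can the optimizer's own random choices replace that assumption?

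Finally, we need a yardstick.

**Q3** How much error propagation is unavoidable for a given query graph?

Section 2 fixes the model, in which predicates are independent and a plan pays for its inputs, intermediate results and output. Section 3 confirms the objection of [7] for the usual optimizer. Section 4 answers Q1 and Q2a affirmatively for acyclic queries. It constructs a plan space that does not depend on the data, always contains a good plan, and is so small that independent errors cancel on all of its intermediate results at once. Section 5 answers Q2b and sharpens the bound for unbiased errors. Section 6 gives lower bounds for Q3. Examples, related work and open questions follow.

## 2. DEFINING THE PROPAGATION EXPONENT

Let $G=(V,E)$ be a connected query graph with $n\ge2$ relations. Let $w_v$ be the logarithm of the size of relation $v$ after its selections, and let $w_e\le0$ be the logarithm of the selectivity of edge $e$. As in [7, Sec. 3.1], predicates are independent. The logarithm of the size of the join of $X\subseteq V$ is therefore
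$$\varphi(X)=\sum_{v\in X}w_v+\sum_{e\subseteq X}w_e .$$
The weights are real numbers.

The optimizer knows $G$, $q>1$ and estimates $\hat w=w+\xi$. Every vertex and edge has an error $|\xi|\le\varepsilon:=\ln q$. We define $\hat\varphi(X)$ and $\xi(X)$ in the same way as $\varphi(X)$, and we consider two kinds of errors.

- *Arbitrary errors* are any values fixed before the optimizer makes its random choices.
- *Unbiased errors* are independent with mean zero. Their distributions may differ, may depend on the true weights, and are unknown to the optimizer.

A *plan* is a binary tree with leaf set $V$. Each node is identified with the set of leaves below it, which must be connected in $G$. Its *peak* is the maximum of $\varphi(X)$ over all nodes $X$, including the leaves and the root. Its *excess* is
$$\Delta(P)=\operatorname{peak}(P)-\min_{P'}\operatorname{peak}(P').$$
Let $C(P)=\sum_X e^{\varphi(X)}$, summed over all nodes. This is the sum of the join output sizes plus the cost of reading the inputs. A plan has fewer than $2n$ nodes, so
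$$\frac{e^{\Delta(P)}}{2n}\le\frac{C(P)}{\min_{P'}C(P')}\le 2n\,e^{\Delta(P)}. \tag{1}$$
Counting inputs and output matters below. We make no claim about the sort merge cost function of [7], which omits the output.

The *propagation exponent* of $G$, for a kind of errors and a class of optimizers, is the infimum of all $\gamma$ for which some optimizer achieves $\Delta\le\gamma\varepsilon$ with probability at least $0.995$ on every instance. Minimizing the estimated peak gives $\Delta\le2(n+|E|)\varepsilon$.

A *centroid* of a tree is a vertex whose removal leaves components with at most half of the vertices each. If $G$ is a tree, fix a centroid $z$. Call the components $V_1,\dots,V_k$ of $G-z$ the *branches*, and set
$$c_j=|V_j|,\qquad c=\max_jc_j,\qquad \beta=\Big(\sum_jc_j^2\Big)^{1/2}.$$
For any $G$, let $\ell$ be the largest number of leaves of a spanning tree. We prove the following exponents, where lower bounds hold up to an additive constant.

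| errors, optimizer | any tree | star | chain | graph with a cycle |
|---|---|---|---|---|
| arbitrary, deterministic | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ | $\Omega(n)$ |
| arbitrary, randomized | $\Theta(\beta)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ | $\Omega(n)$ |
| unbiased, deterministic | $O(\sqrt n)$ | $O(\sqrt n)$ | $\Theta(\sqrt n)$ | $\Omega(\ell)$ |
| unbiased, randomized | $\Omega(\sqrt c)$, $O(\sqrt{c\ln(en/c)})$ | $O(1)$ | $\Theta(\sqrt n)$ | $\Omega(\ell)$ |

The upper bounds allow errors in both sizes and join selectivities. The lower bounds use exact join selectivities, as in [7].

## 3. WHY NOT TRUST THE ESTIMATES?

Every plan contains the inputs and the output. Hence its peak is at least
$$M=\max\{\max_vw_v,\ \varphi(V)\}.$$
Corollary 4.3 will show that on trees the smallest peak equals $M$.

Several examples use a *flat instance* on a spanning tree $T$ of $G$. Here $H$ is a large number, $w_v=H+\theta_v$, the edges of $T$ have weight $-H$, and all other edges have weight $0$. Writing $\theta(X)=\sum_{v\in X}\theta_v$, we have $\varphi(X)\ge H+\theta(X)$, with equality if $X$ is connected in $T$.

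**PROPOSITION 3.1.** *For every odd $n\ge3$, there is a star query with unbiased errors on which the plan minimizing the estimated cost $\hat C$ has $\Delta\ge\varepsilon(n-5)/16$ with probability at least $1/2$.*

PROOF. Take a flat instance with $2m$ satellites and $\theta=0$ at the center. Let $m$ satellites have $\theta=-\varepsilon/4$ and exact estimates. Let the other $m$ have $\theta=\varepsilon/4$ and errors $\pm\varepsilon$, chosen by fair coins. All other estimates are exact. Then $M=H+\varepsilon/4$.

A plan is an order of the satellites. Exchanging two neighbors in this order changes only one node, so $\hat C$ is minimized by sorting in ascending order of $\hat\theta$. The underestimated satellites have $\hat\theta=-3\varepsilon/4$ and come first. With probability at least $1/2$, there are at least $m/2$ of them. Their join with the center then has $\varphi\ge H+\varepsilon m/8$. □

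The errors in this example cancel on any set fixed in advance. The optimizer itself collects the underestimates.

## 4. CANCELLATION IN A SMALL PLAN SPACE

In this section and the next, $G$ is a tree.

### 4.1 Simple Sets

We use the centroid decomposition of $G$. The set $V$ is a *part*. For each part $K$, fix a centroid $z(K)$, with $z(V)=z$. The components of $K-z(K)$ are again parts, called the *children* of $K$. Fix an order of these children and read it cyclically. None of these choices depends on the weights.

An *arc* of $K$ consists of $z(K)$ and some cyclically consecutive children, possibly none or all. A *chain from $K$* is a sequence of parts that starts at $K$, in which each part is a child of the previous one. A connected set is *$K$-simple* if it is a disjoint union of arcs, at most one from each part of some chain from $K$. In particular, $K$ and each of its vertices are $K$-simple.

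We need Hoeffding's maximal inequality [4]. For $N$ independent variables with mean zero and values in $[-\varepsilon,\varepsilon]$, the probability that some partial sum exceeds $x$ in absolute value is at most $2\exp(-x^2/(2N\varepsilon^2))$.

**LEMMA 4.1.** *Let the errors be unbiased, let $K$ be a part with $m$ vertices, and let $t\ge2$. With probability at least $1-4e^{-t}$, all $K$-simple sets $X$ satisfy $|\xi(X)|\le50\,\varepsilon\sqrt{mt}$.*

PROOF. Let $J$ be a part at depth $d\ge0$ below $K$, so $|J|\le m2^{-d}$. For each child of $J$, add up the errors of its vertices, its edges, and its edge to $z(J)$. Together these sums involve at most $2|J|$ independent errors. Put
$$x_J=2\varepsilon\sqrt{|J|\,(t+2\ln(m/|J|))}.$$
Except with probability $2e^{-t}(|J|/m)^2$, all prefix sums over the ordered children are at most $x_J$ in absolute value. The parts at depth $d$ are disjoint, so their failure probabilities total at most $2e^{-t}2^{-d}$. The total over all depths is at most $4e^{-t}$.

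Suppose that no failure occurs. A sum over cyclically consecutive children is a signed combination of at most three prefix sums. Thus, every arc of $J$ has error at most $3x_J+\varepsilon$ in absolute value.

The function $y\mapsto y(t+2\ln(m/y))$ increases on $(0,m]$. Hence
$$x_J\le2\varepsilon\sqrt{mt}\;2^{-d/2}\sqrt{1+d}.$$
A $K$-simple set consists of at most $1+\log_2m\le2\sqrt m$ arcs, at most one per depth, and fewer connecting edges than arcs. Since $\sum_{d\ge0}2^{-d/2}\sqrt{1+d}<7$, its error is at most $42\varepsilon\sqrt{mt}+4\varepsilon\sqrt m$. □

### 4.2 The Algorithm

We now show that simple sets suffice to build a good plan. The tool is the cycle lemma [3, 10]:

*Any real numbers $a_1,\dots,a_r$ with sum $A$ have a cyclic shift in which every prefix sum is at most $\max(0,A)$.*

To see this, start the shift just after an index that maximizes the prefix sums of $a_i-A/r$. The first $i$ shifted numbers then sum to at most $iA/r$.

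The algorithm is shown in Figure 1. Its argument $\mathcal F$ contains sets whose plans are already finished. Since $G$ is a tree, each of them has exactly one edge to $K$, and no two of them are adjacent.

---

**Algorithm** BUILD$(K,\mathcal F)$

Input: a part $K$ and a family $\mathcal F$ of disjoint connected sets outside $K$, each adjacent to $K$ and each with a plan.

Output: a plan for $W=K\cup\bigcup\mathcal F$.

1. List the components of $W-z(K)$. First list the children of $K$ in their fixed order, each together with the members of $\mathcal F$ adjacent to it. Then list the members of $\mathcal F$ adjacent to $z(K)$.
2. Assign to each component $Q$ the number $\hat\varphi(Q)+\hat w_e$, where $e$ connects $Q$ to $z(K)$. Shift the list according to the cycle lemma, obtaining $Q_1,\dots,Q_r$.
3. Set $X_0=\{z(K)\}$. For $i=1,\dots,r$, obtain a plan for $X_i=X_{i-1}\cup Q_i$ as follows. If $Q_i\in\mathcal F$, join it with $X_{i-1}$. Otherwise, $Q_i$ consists of a child $K'$ and a subfamily $\mathcal F'\subseteq\mathcal F$. In that case, call BUILD$(K',\mathcal F'\cup\{X_{i-1}\})$.

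**Figure 1: Constructing a plan from simple sets.**

---

**LEMMA 4.2.** *Let the estimated weights be any real numbers. Suppose that $\hat\varphi\le B$ on every vertex of $K$, on every member of $\mathcal F$, and on $W$. Then every node $X$ created by* BUILD$(K,\mathcal F)$ *satisfies:*

*i) $\hat\varphi(X)\le B$;*

*ii) $X$ is a disjoint union of members of $\mathcal F$ and of at most one arc from each part of a chain from $K$.*

PROOF. We use induction on $|K|$. The difference $\hat\varphi(X_i)-\hat\varphi(X_0)$ is a prefix sum of the shifted list. The cycle lemma gives
$$\hat\varphi(X_i)\le\max\{\hat\varphi(X_0),\hat\varphi(W)\}\le B.$$
Consecutive entries of the cyclic list contain cyclically consecutive children. Hence $X_i$ consists of an arc of $K$ and some members of $\mathcal F$.

Each recursive call satisfies the hypothesis, because $\hat\varphi(X_{i-1})\le B$ and $\hat\varphi(X_i)\le B$. By induction, its nodes satisfy i). They consist of arcs along a chain from $K'$, members of $\mathcal F'$, and possibly $X_{i-1}$. This gives ii). □

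Running BUILD$(V,\emptyset)$ on the true weights yields the following.

**COROLLARY 4.3.** *On a tree, the smallest peak equals $M$. It is attained by a plan all of whose nodes are $V$-simple.*

Running it on the estimates yields our first main result.

**THEOREM 4.4.** *Let $G$ be a tree, let the errors be unbiased, and let $t\ge2$. The deterministic algorithm* BUILD$(V,\emptyset)$ *uses $O(n\log n)$ arithmetic operations. With probability at least $1-4e^{-t}$, its plan $\hat P$ satisfies*
$$\Delta(\hat P)\le100\,\varepsilon\sqrt{nt},\qquad C(\hat P)\le2n\,q^{100\sqrt{nt}}\min_PC(P).$$

PROOF. Assume the event of Lemma 4.1 for $K=V$, and put $D=50\varepsilon\sqrt{nt}$. The vertices and $V$ are $V$-simple, so Lemma 4.2 applies with $B=M+D$. Every node $X$ of $\hat P$ is $V$-simple as well. Thus $\varphi(X)\le\hat\varphi(X)+D\le M+2D$. The cost bound follows from (1).

The decomposition, together with the values $\hat\varphi$ of all parts, takes $O(n\log n)$ operations. There is one call per part. Its work is linear in the number of children and in $|\mathcal F|$, and $|\mathcal F|\le\log_2n$. □

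### 4.3 Intuition behind the Algorithm

Sorting $r$ satellites can produce any of $2^r$ sets as an intermediate result, including the set of all underestimated ones. Rotating a fixed cyclic order can produce only cyclic intervals. This is enough freedom to stay below the larger of input and output, but too little to collect many underestimates. In a general tree, each level of the decomposition contributes one such interval. The parts halve from level to level, so the errors form a convergent series.

One may also keep a cost-based optimizer and merely restrict it to $V$-simple sets. On the event used above, its plan satisfies $C\le e^D\hat C\le 2n\,e^{M+2D}$. This is the same cost bound.

## 5. CANCELLATION BY RANDOMIZATION

### 5.1 Reduction to Ordering the Branches

Let $e_j$ connect $V_j$ to $z$. The true and estimated *growth* of this branch are
$$g_j=\varphi(V_j)+w_{e_j},\qquad a_j=\hat\varphi(V_j)+\hat w_{e_j}.$$
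Their difference is a sum of $2c_j$ errors. The *overshoot* of an ordered list of numbers with sum $A$ is its largest prefix sum minus $\max(0,A)$, where the empty prefix is included. Let $D$ be the maximum of $|\xi(Y)|$ over all $j$ and all $V_j$-simple sets $Y$. We always have $D\le(2c-1)\varepsilon$.

**LEMMA 5.1.** *From the estimates and any order of the branches, one can construct a plan with $\Delta\le x+2D+2\varepsilon$, where $x$ is the overshoot of the true growths in this order.*

PROOF. Number the branches in the given order, and let $X_j=\{z\}\cup V_1\cup\dots\cup V_j$. Then $\varphi(X_j)\le M+x$. Put $B=\max_v\hat w_v\le M+\varepsilon$.

To pass from $X_{j-1}$ to $X_j$, call BUILD$(V_j,\{X_{j-1}\})$, treating $X_{j-1}$ as a single relation with the artificial estimated weight $B-\max(0,a_j)$. Lemma 4.2 applies with the bound $B$. Each new node is $Y$ or $X_{j-1}\cup Y$ for a $V_j$-simple set $Y$. Here $Y$ is connected because $X_{j-1}$ is attached by a single edge.

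In the first case, $\varphi(Y)\le B+D$. In the second case, Lemma 4.2 gives $\hat\varphi(Y)+\hat w_{e_j}\le\max(0,a_j)$. Passing to true weights on both sides,
$$\varphi(Y)+w_{e_j}\le\max(0,g_j)+2D+2\varepsilon.$$
Hence $\varphi(X_{j-1}\cup Y)\le\max\{\varphi(X_{j-1}),\varphi(X_j)\}+2D+2\varepsilon$. □

### 5.2 Arbitrary Errors

**THEOREM 5.2.** *Let $G$ be a tree, let the errors be arbitrary, and let $t>0$. A randomized optimizer achieves $\Delta\le\varepsilon\beta(6\sqrt t+4)$ with probability at least $1-2e^{-t}$.*

PROOF. Place the branches with $a_j<-2\varepsilon c_j$ first and those with $a_j>2\varepsilon c_j$ last. Their true growths are negative and positive, respectively. The remaining branches form a set $I$ and satisfy $|g_j|\le4\varepsilon c_j$. Sort them by independent uniform numbers $U_j\in[0,1]$.

Let $S(u)=\sum_{j\in I}g_j\mathbf 1[U_j\le u]$ and $A_I=\sum_{j\in I}g_j$. The process
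$$Z(u)=\frac{S(u)-uA_I}{1-u}=\sum_{j\in I}g_j\Big(1-\frac{\mathbf 1[U_j>u]}{1-u}\Big)$$
is a martingale on $[0,1/2]$. Its final value is a sum of the $g_j$ with independent fair signs, and $\sum_Ig_j^2\le16\varepsilon^2\beta^2$. Doob's inequality, applied to $e^{\lambda Z}$ with the best $\lambda$, gives
$$\Pr\Big[\sup_{u\le1/2}Z(u)>\varepsilon\beta\sqrt{32t}\Big]\le e^{-t}.$$
Replacing $g_j$ by $-g_j$ and $U_j$ by $1-U_j$ handles $u\ge1/2$. Thus, with probability at least $1-2e^{-t}$, we have $S(u)\le uA_I+6\varepsilon\beta\sqrt t$ for all $u$.

Let $N\le0$ be the total growth of the first group. Both $N$ and $N+A_I$ are at most $\max(0,\sum_jg_j)$, and hence so is $N+uA_I$. Prefixes ending in the first or last group obey the same bound. The overshoot is therefore at most $6\varepsilon\beta\sqrt t$. Now apply Lemma 5.1 with $2D+2\varepsilon\le4\varepsilon c\le4\varepsilon\beta$. □

### 5.3 Unbiased Errors

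With unbiased errors, the dependence on the number of branches almost disappears. We choose the position of a branch with probabilities that are *linear* in its estimate, so that the error drops out of these probabilities.

Given a scale $L>0$, assign a time $\tau_j$ to each number $a_j$, using independent random choices.

- If $a_j\le-2L$, set $\tau_j=0$. If $a_j\ge2L$, set $\tau_j=1$.
- Otherwise, draw $\tau_j$ uniformly from $(0,1/2)$ with probability $1/2-a_j/(4L)$, and uniformly from $(1/2,1)$ with the remaining probability.

Sorting by time, with arbitrary ties, gives the *dithered order*.

**LEMMA 5.3.** *Let the $a_j$ be independent with means $m_j$ and $|a_j-m_j|\le L$. For $t>0$, the overshoot of the $m_j$ in the dithered order is at most $6Lt$ with probability at least $1-2e^{-t}$.*

This bound does not depend on the length of the list. The proof is in Appendix A.

**THEOREM 5.4.** *Let $G$ be a tree, let the errors be unbiased, and let $t\ge2$. With probability at least $1-7e^{-t}$, a randomized optimizer achieves*
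$$\Delta\le80\,\varepsilon t\,\min\Big\{c,\ \sqrt{c\,(t+\ln(n/c))}\Big\}.$$
*In particular, the propagation exponent of stars is bounded independently of $n$.*

PROOF. The optimizer uses a dithered order in Lemma 5.1 and chooses the scale belonging to the smaller term.

For the first term, take $L=2\varepsilon c$. Lemma 5.3 applies with $m_j=g_j$ and gives $\Delta\le12\varepsilon ct+4\varepsilon c$.

For the second term, put $\rho=\sqrt{c(t+\ln(n/c))}$ and $L=4\varepsilon\rho$. Monotonicity gives $c_j(t+\ln(n/c_j))\le\rho^2$ for all $j$. Apply Lemma 4.1 to each $V_j$ with parameter $t+\ln(n/c_j)$. Then $D\le50\varepsilon\rho$ except with probability $4e^{-t}$.

Let $\eta_j=a_j-g_j$. By Hoeffding's inequality,
$$\pi_j:=\Pr[|\eta_j|>3\varepsilon\rho]\le2e^{-2t}(c_j/n)^2.$$
These probabilities sum to at most $e^{-t}$. Condition on $|\eta_j|\le3\varepsilon\rho$ for all $j$, which preserves independence. Let $d_j$ be the conditional mean of $\eta_j$. Since $\mathbb E\eta_j=0$ and $\mathbb E\eta_j^2\le2c_j\varepsilon^2$, the Cauchy–Schwarz inequality gives
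$$|d_j|\le\frac{\varepsilon\sqrt{2c_j\pi_j}}{1-\pi_j}\le4e^{-t}\varepsilon\sqrt{c_j}\,\frac{c_j}{n}.$$
Hence $\sum_j|d_j|\le\varepsilon\rho$, and Lemma 5.3 applies with $m_j=g_j+d_j$. The overshoot of the $g_j$ exceeds that of the $m_j$ by at most $2\varepsilon\rho$.

The total failure probability is at most $7e^{-t}$. Outside the failure events, Lemma 5.1 gives
$$\Delta\le24\varepsilon\rho t+2\varepsilon\rho+100\varepsilon\rho+2\varepsilon\le80\varepsilon\rho t.\qquad\square$$

## 6. LOWER BOUNDS

Throughout this section, the optimizer may use unlimited time, and all join selectivities are estimated exactly.

### 6.1 Deterministic Optimizers

**THEOREM 6.1.** *For every $G$, the exponent for arbitrary errors and deterministic optimizers is at least $\lfloor n/3\rfloor-1$.*

PROOF. Present the estimates of a flat instance with $\hat\theta=0$. Descending to the larger child in the resulting plan, we find a node $X$ with $n/3\le|X|\le2n/3$.

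Let the true $\theta$ be $\varepsilon$ on $\lfloor n/3\rfloor$ vertices of $X$, be $-\varepsilon$ on equally many vertices outside $X$, and be $0$ elsewhere. Then $\varphi(X)\ge H+\varepsilon\lfloor n/3\rfloor$. Corollary 4.3, applied to the spanning tree, gives a plan with peak at most $H+\varepsilon$. □

### 6.2 Trees

The next lemma shows that one large branch is already an obstacle.

**LEMMA 6.2.** *Let $G$ be a tree with $c\ge2$, and let $0<\mu\le\varepsilon$. There are two instances with the following properties.*

*i) They differ only in $2(c-1)$ relation weights, each by exactly $2\mu$.*

*ii) Every plan has $\Delta\ge\mu(c-1)/6-\varepsilon$ in at least one of them.*

PROOF. Let $u$ be the neighbor of $z$ in a largest branch. The edge $uz$ splits $G$ into two sides, each with at least $c$ vertices. On each side, mark $c-1$ vertices other than $u$ and $z$. Put $h=2\mu(c-1)/3$.

Take a flat instance, but give $uz$ the weight $-H+h$. Set $\theta=2\mu/3$ on the marked vertices of one side, $\theta=-4\mu/3$ on those of the other side, and $\theta=0$ elsewhere. Exchanging the sides gives the second instance. The two sides contribute $h$ and $-2h$, so $\varphi(V)=H$ and $M\le H+\varepsilon$.

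In any plan, the smallest node containing both $u$ and $z$ has one child on each side. Suppose that one child contains at least a quarter of the marked vertices of its side. It then has $\varphi\ge H+h/4$ in the instance where that side is positive. Otherwise, the node itself has $\varphi\ge H+h-2h/4$ in both instances. □

**THEOREM 6.3.** *For every tree, the exponent for unbiased errors and randomized optimizers is at least $\sqrt{c-1}/24-1$.*

PROOF. We may assume $c\ge2$. Use Lemma 6.2 with $\mu=\varepsilon/(4\sqrt{c-1})$. Estimate each of the differing weights independently as the midpoint of its two possible values plus or minus $\varepsilon/2$. The plus sign has probability $1/2+\mu/\varepsilon$ if the true value is the larger one, and $1/2-\mu/\varepsilon$ otherwise. These errors have mean zero and absolute value at most $\varepsilon/2+\mu\le\varepsilon$.

Let $p,p'$ be the distributions of the estimate vector in the two instances. Then
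$$\sum\sqrt{pp'}=(1-4\mu^2/\varepsilon^2)^{c-1}\ge3/4.$$
By Cauchy–Schwarz, $\sum\min(p,p')\ge\frac12(3/4)^2=9/32$. Every plan has the excess of Lemma 6.2 in one of the instances. Hence the probabilities of this excess in the two instances sum to at least $9/32$, and one of them is at least $9/64$. □

**THEOREM 6.4.** *For every tree, the exponent for arbitrary errors and randomized optimizers is at least $\beta/11-2$.*

PROOF. First suppose that $c^2>\beta^2/3$. The claim is trivial if $c=1$. Otherwise, use Lemma 6.2 with $\mu=\varepsilon$ and present the midpoints as estimates. In one of the instances, $\Delta\ge\varepsilon((c-1)/6-1)\ge\varepsilon(\beta/11-2)$ with probability at least $1/2$.

Now suppose that $c^2\le\beta^2/3$. Draw independent fair signs $r_j$. Set $w_z=H$ and $w_v=H+\varepsilon r_j$ for $v\in V_j$, and estimate all relation weights as $H$. Edges inside a branch have weight $-H-\varepsilon$, and $e_j$ has weight $-H+(c_j-1)\varepsilon$.

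If a connected set contains $z$ and $y\ge1$ vertices of $V_j$, then this branch contributes
$$\varepsilon r_jy+\varepsilon(c_j-y)\ge\varepsilon r_jc_j$$
to $\varphi$, with equality for $y=c_j$.

Fix the plan, which is independent of the signs. Along the path from the leaf $z$ to the root, each join adds vertices of only one branch. Let $X$ be the first node on this path for which the set $I$ of touched branches satisfies $\sum_Ic_j^2\ge\beta^2/3$. This sum is at most $2\beta^2/3$. Thus
$$Z_1=\sum_{j\in I}r_jc_j\quad\text{and}\quad Z_2=\sum_{j\notin I}r_jc_j$$
are independent, and each has variance at least $\beta^2/3$.

A sum $Z$ with fair signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By symmetry and the Paley–Zygmund inequality, each of the events $Z_1\ge\beta/\sqrt{12}$ and $Z_2\le-\beta/\sqrt{12}$ has probability at least $3/32$.

We have $\varphi(X)\ge H+\varepsilon Z_1$ and $M\le H+\varepsilon\max(1,Z_1+Z_2)$. Therefore $\Delta\ge\varepsilon(\beta/\sqrt{12}-1)$ with probability at least $(3/32)^2>0.005$. By averaging, the same holds for some fixed signs. □

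### 6.3 Graphs with a Cycle

**THEOREM 6.5.** *If $G$ contains a cycle, the exponent for randomized optimizers is at least $n/3-2$ under arbitrary errors, and at least $(\ell-2)/24$ under unbiased errors.*

PROOF. Let $G'$ consist of a spanning tree with $\ell$ leaves and one further edge of $G$. It has exactly one cycle, and its set $\Lambda$ of leaves has at least $\ell-2$ elements. Call three consecutive cycle edges $a'a$, $ab$, $bb'$ *special*, where $a'=b'$ for a triangle. Deleting them splits $G'$ into three trees, the *pieces*.

Let $w_v=H+\theta_v$ with $|\theta_v|\le\varepsilon$ and $H\ge6\varepsilon n$. Special edges have weight $-2H/3$, the other edges of $G'$ have weight $-H$, and all remaining edges have weight $0$. Suppose that $X$ has $\kappa$ components in $G'$ and contains $\sigma$ special edges. Then
$$\varphi(X)=H\big(\kappa-\mathbf 1[X\text{ contains the cycle}]\big)+\sigma H/3+\theta(X).$$

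Consider any plan and its smallest node containing the whole cycle. The two children of this node together meet all three pieces. So one child $X^*$ is not contained in a single piece. It has $\kappa\ge2$ or $\sigma\ge1$, and it does not contain the cycle. Hence $\varphi(X^*)\ge4H/3+\theta(X^*)$.

Conversely, let $Y$ be connected in $G'$, lie within two pieces, and contain all cycle vertices of these two pieces. Build the two halves of $Y$ along $G'$ and join them. Then build the third piece, join it with $Y$, and add the remaining vertices one by one along $G'$. The node $Y$ has $\varphi=4H/3+\theta(Y)$. Every other node $X$ has $\varphi=H+\theta(X)$, which is no larger. Thus, for every such $Y$, the original plan satisfies
$$\Delta\ge\theta(X^*)-\theta(Y). \tag{2}$$

For arbitrary errors, present $\hat\theta=0$. If $\theta\equiv\varepsilon$, take $Y=\{a,b\}$ and obtain $\Delta\ge\varepsilon(|X^*|-2)$. If $\theta\equiv-\varepsilon$, let $Y$ be the union of the two largest pieces and obtain $\Delta\ge\varepsilon(2n/3-|X^*|)$. One of the events $|X^*|\ge n/3$ and $|X^*|<n/3$ has probability at least $1/2$. This proves the first claim.

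For unbiased errors, choose $\theta_v=\pm\varepsilon$ and $\xi_v=\pm\varepsilon$ by independent fair coins on $\Lambda$. Set both to zero elsewhere. Let $Y$ consist of the two pieces with the most elements of $\Lambda$, without the leaves that have $\theta_v>0$. Then $\mathbb E\theta(Y)\le-\varepsilon|\Lambda|/3$.

Given the estimates and the optimizer's coins, a leaf has conditional mean $\mathbb E\theta_v=-\varepsilon$ if $\hat\theta_v=-2\varepsilon$, which happens with probability $1/4$. Otherwise its conditional mean is nonnegative. Hence $\mathbb E\theta(X^*)\ge-\varepsilon|\Lambda|/4$.

The right side of (2) therefore has mean at least $\varepsilon|\Lambda|/12$, and it never exceeds $\varepsilon|\Lambda|$. So it is at least $\varepsilon|\Lambda|/24$ with probability at least $1/24$. By averaging, this also holds for some fixed $\theta$. □

## 7. EXAMPLES

We apply the upper bounds with $t=8$, which makes all failure probabilities smaller than $0.005$.

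**Stars.** Here $c=1$ and $\beta=\sqrt{n-1}$. On the instance of Proposition 3.1, the usual optimizer has excess $\Omega(\varepsilon n)$, BUILD has excess $O(\varepsilon\sqrt n)$, and the dithered order has excess $O(\varepsilon)$. One additional predicate between two satellites creates a cycle with $\ell=n-1$. By Theorem 6.5, the exponent then becomes linear in $n$ in both error models.

**Snowflakes.** Let the center have $k\ge2$ arms, each an arbitrary tree of $m$ relations. For randomized optimizers and arbitrary errors, the exponent is $\Theta(m\sqrt k)$, whatever the shape of the arms. For unbiased errors, it lies between $\Omega(\sqrt m)$ and $O(\sqrt{m\ln(ek)})$.

**Chains and complete binary trees.** Here $c=\Theta(n)$. The exponent is $\Theta(n)$ for arbitrary errors and $\Theta(\sqrt n)$ for unbiased errors. Randomization changes neither order. Thus chains, whose plan spaces are much smaller than those of stars, are the harder case for error propagation.

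## 8. RELATED WORK

Ioannidis and Christodoulakis [5] analyze the growth of errors in size estimates. Moerkotte, Neumann and Steidl [7] connect the q-error to plan cost for an optimizer that minimizes estimated cost. Under errors in single predicates, their argument gives an exponent linear in $n$. Mandarapu and Kunkunuru [6] study the regret of the same optimizer with independent noise on each subquery. The selection effect in Proposition 3.1 is an instance of the optimizer's curse described by Smith and Winkler [9].

Several methods take uncertainty into account when choosing a plan. Least expected cost optimization [2] and PARQO [12] use a distribution of the parameters or errors. Alyoubi, Helmer and Wood [1] order selections by additive minmax regret over selectivity intervals. They prove NP-hardness and show that the midpoint rule can be arbitrarily bad. We are not aware of earlier sublinear bounds on the propagation exponent for general acyclic queries, or of a classification by query graph.

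Semijoin reduction [13, 14] obtains robustness for acyclic queries by changing how the query is executed. Our results concern a single plan of ordinary binary joins, chosen before execution. Neumann and Radke [8] restrict dynamic programming to intervals of a linear order in order to save optimization time. Their order is computed from the estimates, whereas Lemma 4.1 needs orders that are independent of them. Minimizing the largest intermediate result is treated in [11].

The cycle lemma [3, 10], centroid decomposition, and the martingale and two-point arguments used here are classical. The first sentence of Corollary 4.3 may be folklore. Our contribution there is that a fixed family of sets, on which errors cancel, always suffices.

## 9. CONCLUSION

For acyclic queries with independent predicates, exponential growth of the estimation error need not carry over in full to the plan. Under unbiased errors, a fixed restriction of the plan space reduces the exponent from order $n$ to order $\sqrt n$, and randomization reduces it to a constant on stars. Under arbitrary errors, randomization is necessary for a sublinear exponent, and the branch sizes at a centroid determine how much it achieves.

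Three gaps remain, all for unbiased errors. The randomized bounds on trees differ by a factor $\sqrt{\ln(en/c)}$. We do not know the deterministic exponent of stars. For cyclic graphs, our lower bound is linear only when $\ell=\Omega(n)$. The results are also asymptotic: we have not optimized the constants or evaluated the algorithms experimentally.

## APPENDIX

## A. PROOF OF LEMMA 5.3

Put $\lambda=1/(6L)$, $A=\sum_jm_j$, and $S(u)=\sum_jm_j\mathbf 1[\tau_j\le u]$. We first bound $S(u)$ for $0\le u\le1/2$.

**Distribution of the times.** Let $F_j(u)=\Pr[\tau_j\le u]$. Given $a_j$, this probability is $1$ for $a_j\le-2L$, is $0$ for $a_j\ge2L$, and is $u(1-a_j/(2L))$ in between. There are four cases.

- If $|m_j|<L$, then $|a_j|<2L$, so $F_j(u)=u(1-m_j/(2L))$.
- If $L\le m_j<3L$, then $0\le a_j\le4L$. The conditional probability is at most $u(1-a_j/(4L))$, so $F_j(u)\le u(1-m_j/(4L))$.
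- If $-3L<m_j\le-L$, then $-4L\le a_j\le0$. The conditional probability is at least $u(1-a_j/(4L))$, so $F_j(u)\ge u(1-m_j/(4L))$.
- If $m_j\ge3L$, then $F_j(u)=0$. If $m_j\le-3L$, then $F_j(u)=1$.

We have $1-\frac32y\le e^{-y}$ for $y\ge0$, and $e^y\le1+\frac32y$ for $0\le y\le1/2$. With $\kappa_j=e^{\lambda m_j}$, it follows that
$$F_j(u)\le u/\kappa_j\quad\text{if }m_j\ge0,\qquad F_j(u)\ge\min(1,u/\kappa_j)\quad\text{if }m_j<0.$$

The $\tau_j$ are independent. By the quantile coupling, there are independent times $\tau_j'$, uniform on $[0,\kappa_j]$, such that
$$S(u)\le S'(u):=\sum_jm_j\mathbf 1[\tau'_j\le u]\qquad\text{for all }u\le1/2.$$

**A supermartingale.** Define
$$Y_j(u)=\begin{cases}\kappa_j&\text{if }\tau_j'\le u,\\ (1-u)/(1-u/\kappa_j)&\text{otherwise.}\end{cases}$$
Let $u<u'\le1/2$, and condition on $\tau_j'>u$. If $u'<\kappa_j$, the conditional mean of $Y_j(u')$ is
$$\frac{u'-u}{\kappa_j-u}\,\kappa_j+\frac{\kappa_j-u'}{\kappa_j-u}\cdot\frac{\kappa_j(1-u')}{\kappa_j-u'}=\frac{\kappa_j(1-u)}{\kappa_j-u}=Y_j(u).$$
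If $u'\ge\kappa_j$, then $\kappa_j\le1$ and $Y_j(u')=\kappa_j\le Y_j(u)$.

By independence, $Y=\prod_jY_j$ is a nonnegative right-continuous supermartingale with $Y(0)=1$. Ville's maximal inequality gives $\Pr[\sup_{u\le1/2}Y(u)>e^t]\le e^{-t}$.

On its domain, the function $y\mapsto\ln(1-u)-\ln(1-ue^{-y})$ is convex. It vanishes at $0$ and has slope $-u/(1-u)$ there. Hence $\ln Y_j(u)\ge-\lambda m_ju/(1-u)$ whenever $\tau_j'>u$. Summing over $j$,
$$\ln Y(u)\ge\lambda S'(u)-\frac{\lambda u}{1-u}\big(A-S'(u)\big)=\lambda\,\frac{S'(u)-uA}{1-u}.$$
Thus, with probability at least $1-e^{-t}$, we have $S(u)\le uA+6Lt$ for all $u\le1/2$.

**The second half.** The rule for the times is invariant under replacing $a_j$ by $-a_j$ and $\tau_j$ by $1-\tau_j$. So, except with a further probability $e^{-t}$,
$$\sum_jm_j\mathbf 1[\tau_j\ge1-u]\ge uA-6Lt\qquad\text{for all }u\le1/2.$$
The complementary prefix then has sum at most $(1-u)A+6Lt$.

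Almost surely, ties occur only at times $0$ and $1$. Entries at time $0$ have $m_j<0$, and entries at time $1$ have $m_j>0$. Prefixes ending within these groups have sums at most $0$ and $A$, respectively. Every prefix sum is therefore at most $\max(0,A)+6Lt$. □
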